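\documentclass[a4paper,10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbf R}
\newcommand{\C}{\mathbf C}
\newcommand{\RP}{\mathbf{RP}}
\newcommand{\Gr}{\mathbf{Gr}}
\newcommand{\Id}{\mathbf I}
\newcommand{\Y}{\mathcal Y}
\newcommand{\U}{\mathcal U}
\newcommand{\B}{\mathcal B}
\newcommand{\y}{\mathfrak y}
\newcommand{\f}{\mathfrak f_d^k}
\newcommand{\sn}{\mathfrak n_d^k(n)}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Riemannian Manifolds of Projective Shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hotz, Kelma and Kent determined which spaces of projective shapes bounded by subspace numbers are Hausdorff manifolds, and left open how to equip them with complete Riemannian metrics. We answer this for $k\ge\max(d+3,5)$ landmarks in $\RP^d$. An open set of free shapes carries a continuous Riemannian metric tensor if and only if it is Hausdorff. On every such Hausdorff set which respects the hierarchy of subspace constraints, we define pre-shapes by explicit rational equations. They give a complete real analytic metric of bounded curvature, invariant under the relabelings preserving the set. The same sets carry, for every finite $m$, a complete invariant $C^m$ metric which is a rational function of the landmarks. This is sharp: an open set of free shapes carries a rational $C^\infty$ metric if and only if all its shapes are Tyler regular for one common choice of landmark weights.
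\end{abstract}

\section{Introduction}

The projective shape of $k$ landmarks in $\RP^d$ is their orbit under the projective linear group. It records what an uncalibrated camera can see of them. To compare or average shapes one needs a metric, and since the space of all shapes is not Hausdorff, one first has to choose a subspace.

Hotz, Kelma and Kent \cite{HKK} asked for subspaces which
\begin{itemize}
\item[(a)] are Hausdorff manifolds with a complete Riemannian metric,
\item[(b)] are invariant, together with that metric, under relabeling,
\item[(c)] respect the hierarchy of projective subspace constraints, and
\item[(d)] are maximal.
\end{itemize}
They studied the space $\sn$ of shapes having at most $n_j$ landmarks in any projective subspace of dimension $j-1$. Their main theorem says that it is a Hausdorff manifold exactly when $n_j+n_{d+1-j}<k$ for all $j$. They have a metric only for the Tyler regular shapes, and it may be incomplete. Their closing question is how to obtain complete metrics on the other spaces, particularly when the Tyler space is not maximal.

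We extend their theorem from the topology to the metric. We assume $k\ge d+3$ and $k\ge5$ throughout; the second condition excludes only four points on a line. There are three results.

First, an open set of free shapes has a continuous metric tensor only if it is Hausdorff (Theorem~\ref{thm:cont}). This is false for general manifolds, and also for $k=4$.

Second, every Hausdorff set of free shapes satisfying (c) has a standardization of the same form as Tyler's,
\[
P^tP=\Id,\qquad \ell_1(P)=\dots=\ell_k(P),
\]
where the $\ell_i$ are explicit rational functions. It yields a complete, invariant, real analytic metric of bounded curvature (Theorems~\ref{thm:pre} and~\ref{thm:metric}).

Third, we determine when a metric can be a rational function of the landmarks. On the sets just described this is possible, with completeness and invariance, in every finite differentiability class (Theorem~\ref{thm:Cm}). In class $C^\infty$ it is possible exactly under weighted Tyler regularity (Theorem~\ref{thm:rat}). In particular, if $\gcd(k,d+1)>2$, which is the case singled out in \cite{HKK}, no maximal space $\sn$ has a smooth rational metric.

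Section~\ref{sec:not} fixes notation, Section~\ref{sec:ex} discusses six points in the plane, and Section~\ref{sec:prev} reviews earlier work. The three results are proved in Sections~\ref{sec:riem}--\ref{sec:rat} and applied to $\sn$ in Section~\ref{sec:num}.

\section{Preliminaries and notation}\label{sec:not}

Put $r=d+1$. A \emph{configuration} is a real $k\times r$ matrix $P$ without zero rows. Its \emph{shape} $[P]$ consists of all $DPB$ with $D$ diagonal and $D,B$ non-singular. The letter $I$ always denotes a non-empty proper subset of $\{1,\dots,k\}$, and $P_I$ consists of the rows indexed by $I$. For $a\in\R^k$ we write $a(I)=\sum_{i\in I}a_i$.

By \cite[Proposition 5.5]{HKK}, $P$ is \emph{free}, i.e.\ has trivial isotropy in the projective group, if and only if $\rk P_I+\rk P_{I^c}>r$ for all $I$. The free shapes form a non-Hausdorff manifold $\f$ \cite[Theorem 5.8]{HKK}. We let $\y\subseteq\f$ be a non-empty open subset and $\Y$ the corresponding set of matrices. It \emph{respects the hierarchy} if $P\in\Y$ and $\rk Q_I\ge\rk P_I$ for all $I$ imply $Q\in\Y$. An object on $\y$ is \emph{invariant} if it is preserved by all relabelings which preserve $\y$.

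For an $r$-element set $A$ of rows let $[A]=\det P_A$. Let $\B(P)=\{A:[A]\ne0\}$ be the set of \emph{bases}. Then $\rk P_I=\max_{A\in\B(P)}|A\cap I|$ for $P$ of full rank. We identify the Grassmannian $\Gr$ of $r$-planes in $\R^k$ with the set of projections $\Pi(P)=P(P^tP)^{-1}P^t$. The principal minors
\[
\mu_A(P)=[A]^2/\det(P^tP)
\]
of $\Pi(P)$ are non-negative and sum to $1$. With $x_i=D_i^2$ and $x^A=\prod_{i\in A}x_i$,
\begin{equation}\label{eq:mu}
\mu_A(DP)=\frac{x^A\mu_A(P)}{\sum_{A'}x^{A'}\mu_{A'}(P)} .
\end{equation}

We use a variant of the pseudo-frames of \cite{HKK}. A \emph{gauge} $F$ consists of the set $\B_F$ of bases of some free configuration, an index $o$, and for each $i\ne o$ an $(r-1)$-element set $S_i$ such that $S_i\cup\{o\}$ and $S_i\cup\{i\}$ belong to $\B_F$. Let $\U_F=\{P:\B(P)\supseteq\B_F\}$. Write $[S,i]$ for the determinant of the rows in $S$ followed by row $i$. On $\U_F$ let $D_F(P)$ be the diagonal matrix with entries $D_o=1$ and $D_i=[S_i,o]/[S_i,i]$, and put
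\[
\Pi_F(P)=\Pi\bigl(D_F(P)P\bigr),\qquad
\psi_F(P)=\prod_{A\in\B_F}\mu_A\bigl(D_F(P)P\bigr)\in(0,1].
\]

\begin{lemma}\label{lem:gauge}
Every free $P$ has a gauge with $\B_F=\B(P)$. The map $\Pi_F$ depends only on the shape and identifies the shapes in $\U_F$ with an analytic submanifold of $\Gr$. For $\varepsilon>0$, those with $\psi_F\ge\varepsilon$ form a compact set.
\end{lemma}

\begin{proof}
Freeness says that the matroid of the rows is connected, so any two rows $o,i$ lie in a minimal dependent set $C$ \cite[Section 4.1]{Oxl}. Extend $C\setminus\{i\}$ to a basis $S_i\cup\{o\}$. Then $S_i\cup\{i\}$ is a basis too.

We have $D_F(DPB)=D_oD^{-1}D_F(P)$. Hence $(D_F,\Pi_F)$ identifies the image of $\U_F$ in $\Gr$ with the product of the group $\{D:D_o=1\}$ and the submanifold $\{D_F=\Id\}$. The part of the latter with $\psi_F\ge\varepsilon$ is defined in $\Gr$ by the closed conditions $[S_i,i]=[S_i,o]$ and $\prod_{A\in\B_F}\mu_A\ge\varepsilon$.
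\end{proof}

This product decomposition shows that $\Y\to\y$ is an analytic submersion. Its kernel at $P$ consists of the \emph{vertical} vectors $\delta P+P\beta$, with $\delta$ diagonal and $\beta\in\R^{r\times r}$.

A \emph{Riemannian metric} on $\y$ means a positive definite symmetric tensor field; this makes sense without the Hausdorff property. Its pull-back $G$ to $\Y$ is a field of quadratic forms, preserved by all maps $P\mapsto DPB$, whose null vectors are exactly the vertical ones. The metric is \emph{rational} if the coefficients of $G$ agree with rational functions of the entries of $P$ wherever these are defined. Rational functions on $\y$ are defined likewise. \emph{Smooth} means $C^\infty$, and completeness refers to each connected component.

\section{The case $d=2$, $k=6$}\label{sec:ex}

Here the Tyler space has subspace numbers $(1,3)$. It lies in two maximal Hausdorff spaces, with numbers $(1,4)$ and $(2,3)$. The first allows four collinear landmarks and the second allows two landmarks to coincide. Consider
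\begin{equation}\label{eq:block}
P(W,Z)=\begin{pmatrix}P_1&W\\ Z&P_2\end{pmatrix},
\end{equation}
where $P_1$ is a generic $4\times2$ matrix and $P_2=(1,1)^t$.

In $P(0,Z)$ the first four landmarks lie on a line. If the last two are distinct, the line through them meets that line in a point, and this point determines the shape. Varying $Z$ therefore gives a circle of shapes. In $P(W,0)$ the last two landmarks coincide. Rescaling rows and columns gives
\begin{equation}\label{eq:flip}
[P(\varepsilon W,Z)]=[P(W,\varepsilon Z)]\qquad(\varepsilon\ne0).
\end{equation}
So the same closed curves converge to the circle in one space and to a single point in the other. No continuous metric on the union can accommodate both limits.

The circle causes trouble even within the first space. We shall see that the denominator of an invariant smooth rational metric would be constant on the matrices $P(0,Z)$. Its formula would then remain valid at $Z=0$, and the circle would have length zero. Sections~\ref{sec:riem} and~\ref{sec:rat} prove these statements in general.

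\section{Previous approaches}\label{sec:prev}

Mardia and Patrangenaru \cite{MP} fix a projective frame and obtain a product of projective spaces, at the cost of (b). Kent and Mardia \cite{KM}, using Tyler's estimator \cite{Tyl}, standardize a configuration by requiring orthonormal columns and rows of equal length. This applies to \emph{Tyler regular} configurations, those with $r|I|/k<\rk P_I$ for all $I$. The topology of these and other subspaces is studied in \cite{HKK} and in Kelma's thesis \cite{Kel}.

Every second countable Hausdorff manifold has a complete metric \cite{NO}, even one of bounded curvature \cite{Gre}. The issue in (a) is therefore to obtain a metric from the landmarks by a definite construction. Some non-Hausdorff manifolds also have metric tensors \cite{OC}.

Tyler regularity with weights is stability in geometric invariant theory \cite{MFK}. The sufficiency part of Theorem~\ref{thm:rat} adapts the classical embedding by bracket monomials. The necessity part is in the spirit of Mumford's converse, which derives stability from a quasi-projective quotient \cite[Chapter 1]{MFK}; our hypothesis is only a metric on a set of real points. Compact quotients beyond that theory are the subject of the conjecture of Bia{\l}ynicki-Birula and Sommese, proved for smooth varieties by Heinloth and Zhang \cite{HZ}.

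Rational functions of class $C^m$ are the \emph{regulous} functions of Fichou, Huisman, Mangolte and Monnier \cite{FHMM}. We borrow two ideas from that theory: high powers can be extended by zero, and smooth rational functions have no poles. Theorem~\ref{thm:Cm} combines the first with Whitney's way of assembling charts into an embedding. The perturbation of denominators in Section~\ref{sec:pre} is an explicit substitute for Efroymson's approximation theorem \cite[Section 8.8]{BCR}.

\section{Riemannian subsets}\label{sec:riem}

From now on \eqref{eq:block} denotes a general block matrix, whose upper rows are indexed by $I$ and whose left part has $j$ columns. The next lemma is a two-block version of \cite[Proposition 6.1]{HKK}, from which the use of singular values is taken.

\begin{lemma}\label{lem:nonH}
An open set $\y\subseteq\f$ fails to be Hausdorff if and only if there is a block matrix with $1\le j\le d$ such that $P(0,Z)$ and $P(W,0)$ both lie in $\Y$.
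\end{lemma}

\begin{proof}
Two such shapes cannot be separated, by \eqref{eq:flip}. They are distinct, since no free shape has both $\rk P_I\le j$ and $\rk P_{I^c}\le r-j$.

Conversely, let $[P]\ne[Q]$ be inseparable in $\y$. There are $P^{(n)}\to P$ and $Q^{(n)}=D^{(n)}P^{(n)}B^{(n)}\to Q$. By the singular value decomposition and compactness of the orthogonal group, we may pass to a subsequence and change representatives so that each $B^{(n)}$ is diagonal.

The condition numbers of the $D^{(n)}$ are unbounded. Otherwise a rescaled subsequence would converge to a non-singular $D$, and $Q$ would have the same column space as $DP$. Along a further subsequence there is thus a fixed $I$ with $D^{(n)}_l/D^{(n)}_i\to0$ for all $i\in I$, $l\notin I$. For each column $c$,
\[
P^{(n)}_{ic}Q^{(n)}_{lc}=\bigl(D^{(n)}_l/D^{(n)}_i\bigr)\,Q^{(n)}_{ic}P^{(n)}_{lc}\longrightarrow0 .
\]
Put first the $j$ columns in which $P_I$ is non-zero. Then $P$ has zero upper right block and $Q$ has zero lower left block. Neither has a zero row, so $1\le j\le d$.

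For large $n$, both $P^{(n)}$ and $Q^{(n)}$ stay in $\Y$ when these respective blocks are set to zero. Setting a block to zero commutes with diagonal scaling, so $P^{(n)}$ is the required matrix.
\end{proof}

\begin{corollary}\label{cor:H}
A set $\y\subseteq\f$ respecting the hierarchy is Hausdorff if and only if
\begin{equation}\label{eq:H}
\rk P_I+\rk Q_{I^c}\ge r+1\qquad\text{for all }P,Q\in\Y\text{ and all }I.
\end{equation}
\end{corollary}

\begin{proof}
The two matrices in Lemma~\ref{lem:nonH} violate \eqref{eq:H}. Conversely, let $P,Q,I$ violate it and put $j=\rk P_I$. Then $P$ is equivalent to a matrix with zero upper right block, and $Q$ to one with zero lower left block. A generic block matrix therefore has $\B(P(0,Z))\supseteq\B(P)$ and $\B(P(W,0))\supseteq\B(Q)$. Both truncations lie in $\Y$.
\end{proof}

Call a matrix $R$ \emph{rigid} if $\delta R+R\beta=0$, with $\delta$ diagonal, forces $\delta=c\Id$ and $\beta=-c\Id$ for a scalar $c$. A rigid matrix has independent columns. Non-zero $1\times1$ matrices and the empty $1\times0$ matrix are rigid.

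So is a matrix with $j\ge1$ columns, more than $j$ rows and no vanishing maximal minor. Indeed, any $j+1$ of its rows satisfy a linear relation, unique up to scale, with no zero coefficient. Applying $\beta$ to the relation shows that their $\delta_i$ agree.

\begin{lemma}\label{lem:move}
Let $1\le j\le r$, let $P_1,P_2$ be rigid, and suppose that
\[
e(I,j):=j\,(k-|I|-r+j)\ge2 .
\]
Then at every $P(0,Z)$ some variation $\dot Z$ of the lower left block is not vertical. This holds over $\R$ and over $\C$.
\end{lemma}

\begin{proof}
Suppose the variation equals $\delta P+P\beta$, and split $\delta,\beta$ into blocks. The upper right block gives $P_1\beta_{12}=0$, so $\beta_{12}=0$. By rigidity, the diagonal blocks give $\delta_1=c_1\Id$, $\beta_{11}=-c_1\Id$ and $\delta_2=c_2\Id$. Thus $\dot Z=(c_2-c_1)Z+P_2\beta_{21}$. These matrices form a space of dimension at most $1+j(r-j)<j(k-|I|)$.
\end{proof}

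\begin{theorem}\label{thm:cont}
Let $k\ge5$. An open set $\y\subseteq\f$ carries a continuous Riemannian metric if and only if it is Hausdorff.
\end{theorem}

\begin{proof}
In the Hausdorff case use a partition of unity. Now suppose $\y$ has a continuous metric and is not Hausdorff, and take a block matrix as in Lemma~\ref{lem:nonH}. Freeness of $P(0,Z)$ gives $k-|I|>r-j$, and freeness of $P(W,0)$ gives $|I|>j$. Since $\Y$ is open, we may perturb $P_1,P_2$ to be rigid.

The linear map behind \eqref{eq:flip} sends $\dot Z$ to $\varepsilon\dot Z$. Hence
\[
G_{P(\varepsilon W,Z)}(\dot Z)=\varepsilon^2\,G_{P(W,\varepsilon Z)}(\dot Z).
\]
As $\varepsilon\to0$, continuity at both limits gives $G_{P(0,Z)}(\dot Z)=0$ for all $\dot Z$. By Lemma~\ref{lem:move}, $j(k-|I|-r+j)\le1$. Exchanging the blocks gives $(r-j)(|I|-j)\le1$. All four factors are positive integers, so all equal $1$. Their sum is $k$, so $k=4$, a contradiction.
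\end{proof}

\begin{example}
For $d=1$, $k=4$, the cross ratio is a local diffeomorphism from the non-Hausdorff manifold of free shapes onto $\RP^1$. Pulling back a metric shows that $k\ge5$ is needed.
\end{example}

\section{Pre-shapes for Hausdorff subspaces}\label{sec:pre}

In this section $\y\subseteq\f$ is Hausdorff and respects the hierarchy. We begin with a quantitative form of the Hausdorff property. Put $\kappa(D)=\max_iD_i^2/\min_iD_i^2$.

\begin{lemma}\label{lem:dist}
Let $\B,\B'$ be the sets of bases of two members of $\Y$. For every $P$ of full rank and every non-singular diagonal $D$,
\[
\kappa(D)\,\min_{A\in\B}\mu_A(P)\,\min_{A'\in\B'}\mu_{A'}(DP)\le1 .
\]
\end{lemma}

\begin{proof}
Number the rows so that $x_i=D_i^2$ is non-increasing, and let $I_s=\{1,\dots,s\}$. Choosing rows greedily from the top gives $A\in\B$ which maximizes all the $|A\cap I_s|$ simultaneously. Choosing from the bottom gives $A'\in\B'$ which maximizes all the $|A'\cap I_s^c|$. By \eqref{eq:H}, $|A\cap I_s|-|A'\cap I_s|\ge1$ for $0<s<k$. Therefore
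\[
\frac{x^A}{x^{A'}}=\prod_{s=1}^{k-1}\Bigl(\frac{x_s}{x_{s+1}}\Bigr)^{|A\cap I_s|-|A'\cap I_s|}\ge\kappa(D).
\]
By \eqref{eq:mu}, $(x^A/x^{A'})\,\mu_A(P)\,\mu_{A'}(DP)=\mu_{A'}(P)\,\mu_A(DP)\le1$.
\end{proof}

Let $\Phi$ be the finite set of all gauges $F$ with $\B_F=\B(P)$ for some $P\in\Y$. The hierarchy gives $\Y=\bigcup_{F\in\Phi}\U_F$. Define a polynomial function on $\Gr$ by
\[
h=\frac1{|\Phi|}\sum_{F\in\Phi}\ \prod_{A\in\B_F}\mu_A .
\]
It is positive exactly on the image of $\Y$, and $h\le\frac14$ because $|\B_F|\ge2$.

Put $\nu_F=\min_{A\in\B_F}\mu_A$. At each $P\in\Y$ some gauge $F_0$ has $\nu_{F_0}\ge h$. For $P\in\U_F$, apply Lemma~\ref{lem:dist} to $\B_{F_0}$, $\B_F$ and $D_F(P)$. Together with $\mu_A(DP)\le\kappa(D)^r\mu_A(P)$, which follows from \eqref{eq:mu}, this gives
\begin{equation}\label{eq:key}
\kappa(D_F)\le\frac1{h\psi_F},\qquad \nu_F\ge h^r\psi_F^{\,r+1}\qquad\text{on }\U_F .
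\end{equation}

We now define the standardizing functions. For $F\in\Phi$ introduce the monomials
\[
X_o=\prod_{l\ne o}\mu_{S_l\cup\{l\}},\qquad
X_i=\mu_{S_i\cup\{o\}}\prod_{l\ne o,i}\mu_{S_l\cup\{l\}}\quad(i\ne o).
\]
On $\U_F$ they are proportional to the diagonal entries of $D_F^2$. Put
\[
R_{F,i}=\frac{X_1\cdots X_k}{X_i^k}\prod_{A\in\B_F}\bigl(X^A\mu_A\bigr)^{k+1},\qquad
\Delta_F=\Bigl(\sum_AX^A\mu_A\Bigr)^{(k+1)|\B_F|},
\]
where the sum runs over all $r$-element sets. Each index lies in some basis, so $R_{F,i}$ is a monomial involving exactly the $\mu_A$ with $A\in\B_F$. As polynomials in the $\mu_A$, the functions $R_{F,i}$, $\Delta_F$ and $h$ have non-negative coefficients and degree at most $L=rk(k+1)\binom kr$.

Fix a positive integer $M$ so large that
\begin{equation}\label{eq:M}
4^{\gamma}\ge12\,rLM\,|\Phi|,\qquad\text{where }\gamma=\frac M{L(r+1)}-k-1-L ,
\end{equation}
and set
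\begin{equation}\label{eq:ell}
\ell_i=\sum_{F\in\Phi}\frac{R_{F,i}}{\Delta_F+h^{2M}},\qquad i=1,\dots,k .
\end{equation}
These are positive rational functions of $\Pi(P)$ without poles on $\Y$. A relabeling which preserves $\y$ permutes them accordingly. We call $P\in\Y$ a \emph{pre-shape} if $P^tP=\Id$ and $\ell_1(P)=\dots=\ell_k(P)$.

\begin{theorem}\label{thm:pre}
Let $\y\subseteq\f$ be Hausdorff and respect the hierarchy. Every shape in $\y$ contains a pre-shape, unique up to the signs of its rows and right multiplication by an orthogonal matrix. From any $P\in\Y$, the iteration
\[
P\longmapsto\diag\bigl(\ell_i(P)^{-1/(2k)}\bigr)\,P
\]
converges in $\Gr$ to the projection of a pre-shape. On logarithms of row scalings, taken modulo constants, it contracts by the factor $1/k$.
\end{theorem}

\begin{proof}
Without the term $h^{2M}$, the summands of $\ell_i$ would transform by a character under row scaling. We show that this term changes the logarithmic derivative by a uniformly small amount.

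Fix $P\in\Y$ and regard all functions as functions of $w\in\R^k$ through $\diag(e^{w_i/2})P$. Only gauges with $P\in\U_F$ contribute to \eqref{eq:ell}, and we sum over these. Put
\[
T_{F,i}=\frac{R_{F,i}}{\Delta_F}=\psi_F^{\,k+1}\prod_{l}\frac{X_l}{X_i},\qquad
\theta_F=\frac{\Delta_F}{\Delta_F+h^{2M}},
\]
so that $\ell_i=\sum_F\theta_FT_{F,i}$. The function $\psi_F$ is independent of $w$, while $X_l/X_i$ is a constant times $e^{w_i-w_l}$. Hence, in a direction $v$ with $\|v\|_\infty\le1$,
\[
\partial_v\log T_{F,i}=kv_i-\textstyle\sum_lv_l .
\]
By \eqref{eq:mu}, $|\partial_v\mu_A|\le2r\mu_A$. Non-negativity of the coefficients then bounds $|\partial_v\log\Delta_F|$ and $|\partial_v\log h|$ by $2rL$. Since
\[
\partial_v\log\theta_F=(1-\theta_F)\bigl(\partial_v\log\Delta_F-2M\,\partial_v\log h\bigr),
\]
we obtain
\begin{equation}\label{eq:err}
\Bigl|\partial_v\log\ell_i-kv_i+\sum_lv_l\Bigr|\le\frac{6rLM}{\ell_i}\sum_F(1-\theta_F)T_{F,i}.
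\end{equation}

We estimate the right-hand side at an arbitrary $w$. We have $\Delta_F\le1$, and both $\Delta_F$ and $R_{F,i}$ are at least $\nu_F^L$. The summand of $F_0$ therefore gives $\ell_i\ge h^L/2$. By \eqref{eq:key},
\[
T_{F,i}\le\psi_F^{\,k+1}\kappa(D_F)^k\le\psi_Fh^{-k}.
\]
If $\Delta_F\ge h^M$, then $1-\theta_F\le h^M$. If $\Delta_F<h^M$, then $\nu_F\le h^{M/L}$, and \eqref{eq:key} gives $\psi_F\le h^{M/(L(r+1))-1}$. In both cases $(1-\theta_F)T_{F,i}\le h^{\gamma+L}$. Thus \eqref{eq:err} is at most $12rLM|\Phi|h^\gamma$, which is at most $1$ by \eqref{eq:M} and $h\le\frac14$.

It follows that
\[
\Psi(w)=w-\tfrac1k\bigl(\log\ell_i(w)\bigr)_{i=1}^k
\]
has Lipschitz constant at most $1/k$ on $\R^k/\R(1,\dots,1)$ with the quotient of the maximum norm. By Banach's theorem it has a unique fixed point, to which its iterates converge. The fixed point condition says that the $\ell_i$ are equal. This determines the row scaling up to signs and a common factor. It remains to choose an orthonormal basis of the column space.
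\end{proof}

Let $\mathcal S\subset\Gr$ be the set of projections of pre-shapes.

\begin{theorem}\label{thm:metric}
Let $\y\subseteq\f$ be Hausdorff and respect the hierarchy. Then $\mathcal S$ is a semialgebraic analytic submanifold of $\Gr$, and $\y$ is its quotient by the sign changes. For every integer $s\ge1$, the tensor
\[
g_s=h^{-2s}\,\tr(d\Pi\,d\Pi)
\]
on $\mathcal S$ descends to a complete, invariant, real analytic Riemannian metric on $\y$. For all sufficiently large $s$ its sectional curvature is bounded.
\end{theorem}

\begin{proof}
The set $\mathcal S$ is the zero set of the analytic map $(\log\ell_i)_i:\{h>0\}\to\R^k/\R(1,\dots,1)$. Along row scalings the derivative of this map is $k(\mathrm{id}-d\Psi)$, which is invertible. So $\mathcal S$ is a submanifold, closed in $\{h>0\}$, and $\mathcal S\to\y$ is a local diffeomorphism. By Theorem~\ref{thm:pre} this map is onto and its fibres are the orbits of the sign changes. Sign changes and the admissible relabelings preserve $\mathcal S$, $h$ and the trace form. Hence $g_s$ descends and is invariant.

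Since $dh$ is bounded on the compact manifold $\Gr$, we have $g_s\ge c\,(d\log h)^2$ for some $c>0$. Every metric ball thus lies in the image of a set $\mathcal S\cap\{h\ge\varepsilon\}$. That set is compact, so the metric is complete.

Let $g_0$ be the trace form on $\mathcal S$. The $g_0$-norms of its curvature, of $d\log h$ and of the Hessian of $\log h$ are continuous semialgebraic functions. Such functions have polynomial growth on closed semialgebraic sets \cite[Proposition 2.6.2]{BCR}. Applying this to the graph of $1/h$ over $\mathcal S$ bounds all three by $Ch^{-s_0}$ for some $s_0\ge0$. With $u=-s\log h$, the sectional curvatures on a $g_0$-orthonormal pair $\xi,\eta$ satisfy
\[
K_s=h^{2s}\bigl(K_0-\nabla^2u(\xi,\xi)-\nabla^2u(\eta,\eta)+(\xi u)^2+(\eta u)^2-|du|^2\bigr).
\]
This is bounded for $s\ge s_0$.
\end{proof}

\section{Rational metrics and Tyler regular shapes}\label{sec:rat}

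Like Tyler's standardization, ours requires solving equations. This can be avoided if finitely many derivatives suffice.

\begin{theorem}\label{thm:Cm}
Let $\y\subseteq\f$ be Hausdorff and respect the hierarchy. Let $m\ge1$ and $N=m(d+2)+1$. Extend $\psi_F^N$ and $\psi_F^N\Pi_F$ by zero outside $\U_F$. Then
\[
J=\Bigl(\bigl(\psi_F^N\Pi_F\bigr)_{F\in\Phi},\ \ 1\Big/\sum_{F\in\Phi}\psi_F^N\Bigr)
\]
is a rational $C^m$ embedding of $\y$ as a closed subset of a Euclidean space. The induced metric is complete, invariant, rational and of class $C^{m-1}$.
\end{theorem}

\begin{proof}
We first prove differentiability. Let $P$ range over the part of $\U_F$ in a fixed compact subset of $\Y$, on which the constants may depend. Write $\psi=\psi_F(P)$, $D=D_F(P)$ and $B=(P^tD^2P)^{-1/2}$. Then $Q=DPB$ has orthonormal columns. By \eqref{eq:key},
\begin{equation}\label{eq:loc}
\|D\|\,\|B\|\le C\psi^{-1/2},\qquad |[A]|\ge c\,\psi^{(r+1)/2}\quad(A\in\B_F).
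\end{equation}
Let $E$ be a complex matrix with $\|E\|\le\varepsilon\psi^{r+1}$, where $\varepsilon$ is a small constant. Then \eqref{eq:loc} gives $D_F(P+E)=(\Id+O(\varepsilon\psi))D$ and $DEB=O(\varepsilon\psi)$. Hence
\[
D_F(P+E)\,(P+E)\,B=Q+O(\varepsilon\psi).
\]
On this complex ball the rational map $\Pi_F$ is therefore holomorphic and equals $\Pi_F(P)+O(\psi)$. Being a polynomial in $\Pi_F$, the function $\psi_F$ is $O(\psi)$ there. By Cauchy's estimates, the derivatives of order $s$ of $\psi_F^N\Pi_F$ at $P$ are $O(\psi^{N-s(r+1)})$.

Let $P_0\in\Y\setminus\U_F$. Some $[A]$ with $A\in\B_F$ vanishes at $P_0$, so \eqref{eq:loc} gives $\psi^{r+1}=O(\|P-P_0\|^2)$. The derivatives of order $s<m$ are thus $O(\|P-P_0\|^2)$, and those of order $m$ tend to zero at $P_0$. By induction on $s$, the extension by zero is $C^m$. Taking traces shows the same for $\psi_F^N$.

The trace of the $F$-component of $J$ is $r\psi_F^N$. So $J$ determines whether a shape lies in $\U_F$, and there it determines $\Pi_F$ smoothly. By Lemma~\ref{lem:gauge}, $J$ is an injective immersion. A bound on its last component confines the shape to finitely many compact sets $\{\psi_F\ge\varepsilon'\}$. Hence $J$ is a proper embedding, and the induced metric is complete. Admissible relabelings permute the coordinates of $J$, which gives invariance.
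\end{proof}

To decide whether one formula can work for all $m$, we study denominators.

\begin{lemma}\label{lem:den}
Let $q$ be the reduced denominator of a smooth rational function on an open set $\y\subseteq\f$, or the least common denominator of the coefficients of $G$ for a smooth rational metric. Then $q$ has no zero on $\Y$. There are integers $a_i,b\ge0$ with $\sum_ia_i=rb$ such that
\[
q(DPB)=\prod_iD_i^{a_i}\,(\det B)^b\,q(P).
\]
Moreover,
\begin{equation}\label{eq:hom}
q\bigl(P(0,\lambda Z)\bigr)=\lambda^{bj-a(I)}\,q\bigl(P(0,Z)\bigr)\qquad(\lambda\ne0),
\end{equation}
and $a(I)\le bj$ whenever $P(0,Z)\in\Y$.
\end{lemma}

\begin{proof}
Let $u/v$ be a reduced fraction which extends smoothly near $P\in\Y$. Taylor expansion shows that $v$ divides $u$ in the ring of formal power series at $P$. Completion is faithfully flat, so $v$ divides $u$ in the local ring of $P$. Thus $v$ divides $v'u$ for a polynomial $v'$ with $v'(P)\ne0$. By coprimality $v$ divides $v'$, whence $v(P)\ne0$. It follows that $q(P)\ne0$.

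The linear substitution $P\mapsto DPB$ preserves the function or tensor. So $q(DPB)$ is again a common denominator. It has the same degree as $q$ and is therefore a constant multiple of it. The constant is a polynomial character of $(D,B)$, hence of the stated form. Scalar matrices give $\sum_ia_i=rb$.

Multiplying the rows in $I$ by $\lambda^{-1}$ and the first $j$ columns by $\lambda$ gives \eqref{eq:hom}. If $P(0,Z)\in\Y$, its left-hand side is a non-zero polynomial in $\lambda$, so the exponent is non-negative.
\end{proof}

\begin{theorem}\label{thm:rat}
Let $k\ge5$ and let $\y\subseteq\f$ be non-empty and open. The following are equivalent:
\begin{itemize}
\item[(i)] $\y$ carries a smooth rational Riemannian metric;
\item[(ii)] there are weights $a_1,\dots,a_k>0$ with sum $d+1$ such that $a(I)<\rk P_I$ for all $P\in\Y$ and all $I$.
\end{itemize}
If these hold and $\y$ respects the hierarchy, the metric can be chosen complete and invariant.
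\end{theorem}

\begin{proof}
Assume (i) and take $q,a,b$ from Lemma~\ref{lem:den}. We claim that
\begin{equation}\label{eq:strict}
a(I)<bj\quad\text{if }P(0,Z)\in\Y,\ P_1,P_2\text{ are rigid and }e(I,j)\ge2 .
\end{equation}
Otherwise $a(I)=bj$. By \eqref{eq:hom}, the polynomial $Z'\mapsto q(P(0,Z'))$ is then a non-zero constant. So the rational expression for $G_{P(0,Z')}$ is polynomial in $Z'$. Invariance under rescaling gives
\[
G_{P(0,Z)}(\dot Z)=\lambda^2G_{P(0,\lambda Z)}(\dot Z)\longrightarrow0\qquad(\lambda\to0).
\]
Thus every $\dot Z$ is vertical, contrary to Lemma~\ref{lem:move}.

The set $\Y$ contains configurations in general position. For these, take $I=\{i\}$ and $j=1$. Then $e=k-r\ge2$, so $a_i<b$. Next take $I=\{i\}^c$ and $j=r$. Then $e=r\ge2$, so $a_i>0$.

Now let $P\in\Y$ and $I$ be arbitrary, and put $j=\rk P_I$. If $j=|I|$ or $j=r$, then $a(I)<bj$ follows from $0<a_i<b$ and $\sum_ia_i=rb$. Otherwise $|I|>j$ and $j<r$, and freeness gives $k-|I|>r-j$. Write the shape as $[P(0,Z)]$ and perturb $P_1,P_2$ within $\Y$ to be rigid. By \eqref{eq:strict}, $a(I)<bj$ unless $e(I,j)=1$, that is, unless $j=1$ and $|I|=k-r$. In that case we still have $a(I)\le b$.

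Replace $a_i$ by $a_i-\varepsilon r$ and $b$ by $b-\varepsilon k$, with $\varepsilon>0$ small. This preserves $\sum_ia_i=rb$ and the finitely many strict inequalities. For $|I|=k-r$ it lowers $a(I)-b$ by
\[
\varepsilon\bigl((r-1)(k-r-1)-1\bigr),
\]
which is positive because $k\ge5$. All inequalities are now strict, and dividing by $b$ gives (ii).

Conversely, assume (ii). The set of all shapes satisfying these inequalities consists of free shapes and respects the hierarchy. We may therefore assume that $\y$ respects the hierarchy. The admissible weights form an invariant, convex, relatively open subset of $\{\sum_ia_i=r\}$. So we may take $a$ rational and invariant.

By Edmonds' theorem \cite{Edm}, the convex hull of the indicator vectors $1_A$, $A\in\B(P)$, is
\[
\{z:\textstyle\sum_iz_i=r,\ z(I)\le\rk P_I\text{ for all }I\}.
\]
For each $F\in\Phi$, the point $a$ is thus in the relative interior of the hull for $\B_F$. Hence it is a convex combination $\sum_{A\in\B_F}c_{F,A}1_A$ with positive rational coefficients. Choose an integer $b$ such that all $bc_{F,A}$ are integers $\ge2r+1$.

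Let $\mathcal M$ be the set of formal monomials of degree $b$ in the brackets $[A]$ in which each index $i$ occurs $ba_i$ times. Let $\mathcal M'$ consist of those whose brackets form some $\B_F$ and all have exponent $\ge2r+1$. Every $F\in\Phi$ has such a monomial $\sigma$, and $\sigma$ is non-zero exactly on $\U_F$. All members of $\mathcal M$ transform by the same factor under $P\mapsto DPB$. With $V=(\sigma(P))_{\sigma\in\mathcal M}$, the map
\[
J'=\Bigl(\frac{VV^t}{V^tV},\ \frac{V^tV}{\sum_{\sigma\in\mathcal M'}\sigma^2}\Bigr)
\]
is therefore well defined, rational and smooth on $\y$.

Let $\sigma\in\mathcal M'$ belong to $F$. Consider a ratio $[A']/[A]$ evaluated at $D_F(P)P$, with $A\in\B_F$. Up to sign it is a Laurent monomial in the brackets of $P$, of degree zero in every row. Its denominator has at most $2r+1$ factors, all from $\B_F$. So it equals $\pm\sigma'/\sigma$ for some $\sigma'\in\mathcal M$.

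Consequently $J'$ determines membership of $\U_F$, and there it determines $\Pi_F$ smoothly. It is thus an injective immersion. If its last component is bounded, then for some $\sigma\in\mathcal M'$ all $\sigma'/\sigma$ are bounded. This bounds the ratios above, and so bounds $\psi_F$ away from zero. By Lemma~\ref{lem:gauge}, $J'$ is proper. Admissible relabelings act on its coordinates by signed permutations. The induced metric is smooth, rational, complete and invariant.
\end{proof}

\section{Subspaces bounded by projective subspace numbers}\label{sec:num}

Let $1\le n_1<\dots<n_d$. The space $\sn$ consists of the shapes for which any set of rows of rank at most $j$ has at most $n_j$ elements, for $j=1,\dots,d$. By \cite[Theorem 7.1]{HKK} it is Hausdorff if and only if
\begin{equation}\label{eq:n}
n_j+n_{d+1-j}<k\qquad(1\le j\le d),
\end{equation}
and then it lies in $\f$. It respects the hierarchy and is preserved by all relabelings.

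As in \cite{HKK}, we call $n$ \emph{maximal} if it is componentwise maximal subject to \eqref{eq:n}. The Tyler space has $t_j=\lceil jk/r\rceil-1$, and $t$ is maximal exactly when $\gcd(k,r)\le2$ \cite[Proposition 8.1]{HKK}.

\begin{theorem}\label{thm:main}
Let $k\ge5$ and let $n$ satisfy \eqref{eq:n}.
\begin{itemize}
\item[(i)] The functions \eqref{eq:ell} define pre-shapes for $\sn$. For large $s$, $g_s$ is a complete real analytic metric of bounded curvature, invariant under all relabelings.
\item[(ii)] For every finite $m$, $\sn$ has a complete invariant rational metric of class $C^m$.
\item[(iii)] It has a smooth rational metric if and only if $n_j<jk/(d+1)$ for all $j$. The metric can then be chosen complete and invariant. For maximal $n$ this happens exactly when $n=t$, which requires $\gcd(k,d+1)\le2$.
\item[(iv)] If $n_j>jk/(d+1)$ for some $j$, every smooth rational function on $\sn$ is constant.
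\end{itemize}
\end{theorem}

\begin{proof}
Parts (i) and (ii) are Theorems~\ref{thm:pre}, \ref{thm:metric} and~\ref{thm:Cm}.

For every $I$ of size $n_j$, a generic $P(0,Z)$ has its shape in $\sn$. Indeed, consider a set of its rows of rank $l\le d$. Either it is independent, or it has more than $j$ rows in $I$ and exactly $l-j$ outside. In the second case it has at most $n_j+l-j\le n_l$ elements.

Weights as in Theorem~\ref{thm:rat} therefore satisfy $a(I)<j$ for all $I$ of size $n_j$. Averaging over $I$ gives $n_jr/k<j$. Conversely, these inequalities make the equal weights $r/k$ admissible. They say that $n\le t$, and $t$ satisfies \eqref{eq:n}. This proves (iii).

For (iv), the same averaging in Lemma~\ref{lem:den} gives $n_jrb/k\le bj$. Hence $b=0$ and the denominator is constant. The function is then a polynomial invariant under scaling, so it is constant.
\end{proof}

\begin{example}
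For $d=2$ and $k\ge6$, the maximal space with $n=(1,k-2)$ consists of $k$ distinct landmarks, at most $k-2$ of them on a line. It has the metrics in (i) and (ii), but no smooth rational metric. For $k\ge7$ it has no non-constant smooth rational function.
\end{example}

Tyler's metric is the restriction of a K\"ahler quotient metric to the real points. This route is also closed for the other spaces. Define the complex version of $\sn$ with complex matrices. The gauges make it a complex manifold.

\begin{proposition}
Let $n$ satisfy \eqref{eq:n}, and let $n_j\ge jk/(d+1)$ for some $j$. Then the complex version of $\sn$ has no K\"ahler metric.
\end{proposition}

\begin{proof}
We have $n_j>j$, hence $n_d\ge r$. Let $\Omega\subset\C^{k\times r}$ be the set of admissible matrices. Its complement is a union of determinantal varieties of codimension $(n_l+1-l)(r-l)\ge2$ and of zero-row loci of codimension $r\ge2$.

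Suppose there is a K\"ahler form. Average it over relabelings and pull it back to $\Omega$. Closed positive $(1,1)$-currents extend across analytic sets of codimension at least two \cite{Har}. So the pull-back is $dd^c\varphi$ for a plurisubharmonic function $\varphi$ on $\C^{k\times r}$, smooth on $\Omega$. By averaging we make $\varphi$ invariant under relabelings and under scalars of modulus one.

The difference $\varphi(DPB)-\varphi(P)$ is pluriharmonic on $\Omega$, so it extends to $\C^{k\times r}$. It is invariant under scalars of modulus one, hence constant. The constant is a continuous homomorphism in $(D,B)$, symmetric in the $D_i$. Thus, for some real $b$,
\[
\varphi(DPB)=\varphi(P)+\tfrac{rb}k\log|\det D|+b\log|\det B| .
\]
This holds everywhere, since both sides are plurisubharmonic. As $\varphi$ is bounded above near $0$, we have $b\ge0$.

Take $|I|=n_j$ and generic $P_1,P_2$. They are rigid, because $n_j>j$ and $k-n_j>r-j$. As in \eqref{eq:hom},
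\[
\varphi(P(0,\lambda Z))=\varphi(P(0,Z))+b\bigl(j-\tfrac{rn_j}k\bigr)\log|\lambda|\le\varphi(P(0,Z))\qquad(|\lambda|\ge1).
\]
So $Z\mapsto\varphi(P(0,Z))$ is plurisubharmonic and bounded above, hence constant. For generic $Z$ every variation $\dot Z$ is then vertical. Lemma~\ref{lem:move} gives $j=1$ and $n_1=k-r$. Hence $n_1+n_d\ge k$, contrary to \eqref{eq:n}.
\end{proof}

\section{Discussion}

For $k\ge5$, the inequalities $n_j+n_{d+1-j}<k$ of Hotz, Kelma and Kent guarantee algebraic pre-shapes, a convergent procedure for finding them, and a complete invariant analytic metric. Their maximal spaces thus satisfy (a)--(d), with maximality in their sense and with a metric given by a formula. The stronger inequalities $n_j<jk/(d+1)$ are exactly what is needed for a smooth metric that is rational in the landmarks.

We make no claim of practical efficiency. The set $\Phi$ and the exponent $M$ are very large, and the metric $g_s$ depends on $M$ and $s$. It would be useful to find standardizing functions of low degree, already for six points in the plane.

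\begin{thebibliography}{99}
\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{Edm} J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: \emph{Combinatorial Structures and their Applications}, Gordon and Breach, 1970, 69--87.
\bibitem{FHMM} G. Fichou, J. Huisman, F. Mangolte, J.-P. Monnier, Fonctions r\'egulues, J. Reine Angew. Math. 718 (2016), 103--151.
\bibitem{Gre} R. E. Greene, Complete metrics of bounded curvature on noncompact manifolds, Arch. Math. 31 (1978), 89--95.
\bibitem{Har} R. Harvey, Removable singularities for positive currents, Amer. J. Math. 96 (1974), 67--78.
\bibitem{HZ} J. Heinloth, X. Zhang, On the moment measure conjecture, arXiv:2312.05951.
\bibitem{HKK} T. Hotz, F. Kelma, J. T. Kent, Manifolds of projective shapes, arXiv:1602.04330.
\bibitem{Kel} F. Kelma, \emph{Projective Shapes: Topology and Means}, dissertation, TU Ilmenau, 2017.
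\bibitem{KM} J. T. Kent, K. V. Mardia, A geometric approach to projective shape and the cross ratio, Biometrika 99 (2012), 833--849.
\bibitem{MP} K. V. Mardia, V. Patrangenaru, Directions and projective shapes, Ann. Statist. 33 (2005), 1666--1699.
\bibitem{MFK} D. Mumford, J. Fogarty, F. Kirwan, \emph{Geometric Invariant Theory}, 3rd ed., Springer, 1994.
\bibitem{NO} K. Nomizu, H. Ozeki, The existence of complete Riemannian metrics, Proc. Amer. Math. Soc. 12 (1961), 889--891.
\bibitem{OC} D. O'Connell, Vector bundles over non-Hausdorff manifolds, arXiv:2306.14117.
\bibitem{Oxl} J. Oxley, \emph{Matroid Theory}, 2nd ed., Oxford University Press, 2011.
\bibitem{Tyl} D. E. Tyler, A distribution-free $M$-estimator of multivariate scatter, Ann. Statist. 15 (1987), 234--251.
\end{thebibliography}

\end{document}
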